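\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Distance}{\textnormal{Distance}}
\newcommand{\dist}{\textnormal{dist}}
\newcommand{\Mrev}{\mathcal{M}_{\textnormal{irr,rev}}}

\title{Identity Testing of Reversible Markov Chains Can Be Exponentially Harder Without Close Stationary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

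\begin{document}
\maketitle

\begin{abstract}
The identity tester of \citet{FW} for reversible Markov chains assumes that the unknown stationary distribution is entry-wise close to the reference one, and its authors ask whether this can be avoided. We determine what the assumption is worth when the reference is the simple random walk on a typical $(q+1)$-regular graph with $d$ vertices. Fix $q\ge2$ and a proximity parameter $0<\eps\le 1-2\sqrt q/(q+1)$ for the distance of \citet{DDG}. Suppose that the unknown chain is irreducible and reversible, starts from an arbitrary state, and has all stationary probabilities at least $1/(\kappa d)$. We prove that the optimal trajectory length is $\Theta(\min\{\log(\kappa d),\sqrt{d/\log d}\})$, uniformly in $\kappa\in[1,\infty]$. For these references, dropping the assumption therefore raises the sample complexity from $\log d$ to $\sqrt{d/\log d}$, and replacing it by closeness in total variation has the same cost. For every larger fixed $\eps$, a bounded number of steps suffices.
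\end{abstract}

\section{INTRODUCTION}

An identity tester for Markov chains knows a reference transition matrix $\bar P$ on $d$ states. It watches one trajectory of an unknown chain $P$, whose initial state it does not control. It should accept if $P=\bar P$ and reject if $P$ is $\eps$-far from $\bar P$. We measure farness as in \citet{DDG}, by
\[
\Distance(P,\bar P)=1-\rho\big(\sqrt{P\circ\bar P}\big),
\]
where $\rho$ is the spectral radius and the product and the square root are entry-wise.

\citet{FW} gave a tester for irreducible reversible chains whose stationary distributions $\pi$ and $\bar\pi$ satisfy
\begin{equation}\label{eq:promise}
\max_x\left|\frac{\pi(x)}{\bar\pi(x)}-1\right|\le\frac\eps2 .
\end{equation}
They end by asking whether \eqref{eq:promise} can be removed. In their proof the condition serves to compare two edge measures, and it may look like an artifact of the method. We show that it can change the sample complexity exponentially, even for a symmetric reference with bounded degree and constant spectral gap. For such references we also find how far it can be relaxed, and at what cost.

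\section{RELATED WORK AND MOTIVATION}

The distance goes back to \citet{Kazakos}. For symmetric chains, \citet{DDG} proved a worst-case lower bound of $\Omega(d/\eps)$ and an upper bound involving the hitting time. \citet{CB} obtained $\tilde O(d/\eps^4)$. For reversible chains satisfying \eqref{eq:promise}, \citet{FW} obtained $\tilde O(1/(\eps^4\min_x\bar\pi(x)))$. \citet{WW} reduced the reversible case to the symmetric one when the two chains share their support and a rational stationary distribution. In each of these testing results the unknown stationary distribution is essentially known in advance. Recently, \citet{BKW} showed that an irreducible chain with a known set $\mathcal E$ of transitions can be \emph{learned} from $\tilde O(|\mathcal E|/\eps)$ steps with no such knowledge. The parallel line of work under the infinity norm \citep{WK,CDL} concerns a different set of alternatives.

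All the upper bounds just stated are at least linear in $d$, also for references of bounded degree. We know of no earlier lower bound that separates testing with \eqref{eq:promise} from testing without it.

Several of our tools are classical. Conditioning the random walk on a tree on its limiting ray is a standard Doob transform \citep{Woess}. Lifting a walk on a regular graph to the covering tree is the method of \citet{LS} and \citet{LP}. The branching structure of edge crossings appears in \citet{Harris} and \citet{KKS}. Unbiased quadratic statistics are common in distribution testing \citep{VV}.

The birthday scale $\sqrt d$ governs the lower bounds of \citet{GR} for testing bounded-degree graphs. It also bounds the self-intersection time of non-backtracking walks on regular expanders \citep{Bencs}. Our answer is smaller than this scale by a factor of $\sqrt{\log d}$, because a tester can exploit places where the trajectory only comes near its past.

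\section{MAIN CONTRIBUTION}

Fix an integer $q\ge2$ and put
\[
\Delta=q+1,\qquad \eps_q=1-\frac{2\sqrt q}{q+1}.
\]
Let $G$ be a simple $\Delta$-regular graph on $[d]=\{1,\dots,d\}$. Throughout, $\bar P$ is the simple random walk on $G$ and $\bar\pi$ is the uniform distribution. We write $\Mrev$ for the set of irreducible reversible chains on $[d]$, and $\pi$ for the stationary distribution of $P\in\Mrev$.

For $\kappa\in[1,\infty]$, let $m_\star(\eps,\kappa)$ be the least $m$ for which some tester, given $X_0,\dots,X_m$, does the following for every initial state. It accepts with probability at least $3/5$ if $P=\bar P$. It rejects with probability at least $3/5$ if
\[
P\in\Mrev,\qquad \Distance(P,\bar P)\ge\eps,\qquad \pi\ge\bar\pi/\kappa\ \text{ entry-wise}.
\]
The last condition says that the separation distance $\max_x(1-\pi(x)/\bar\pi(x))$ is at most $1-1/\kappa$. It means $\pi=\bar\pi$ when $\kappa=1$, and it is void when $\kappa=\infty$.

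The theorem holds for all \emph{admissible} graphs (Definition~\ref{def:adm}). A uniformly random $\Delta$-regular graph is admissible with probability tending to $1$ (Lemma~\ref{lem:adm}).

\begin{theorem}\label{thm:main}
Fix $q\ge2$ and $\eps\in(0,1)$. There are $c,C,d_0>0$, depending only on $q$ and $\eps$, such that the following hold for every admissible $(q+1)$-regular graph on $d\ge d_0$ vertices and every $\kappa\in[1,\infty]$.
\begin{enumerate}[(i)]
\item If $\eps\le\eps_q$, then
\[
c\,\min\left\{\log(\kappa d),\sqrt{\frac d{\log d}}\right\}\le m_\star(\eps,\kappa)\le C\min\left\{\log(\kappa d),\sqrt{\frac d{\log d}}\right\}.
\]
The lower bound remains true under the additional promise $\pi\le(1+C/\log d)\bar\pi$.
\item If $\eps>\eps_q$, then $m_\star(\eps,\kappa)\le C$.
\end{enumerate}
The upper bounds are achieved by polynomial time testers.
\end{theorem}

\begin{remark}
Let $\eps\le\eps_q$. Since $\eps_q\to1$ as $q\to\infty$, every $\eps\in(0,1)$ is covered by some fixed degree.
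\begin{enumerate}
\item Condition \eqref{eq:promise} lies between the cases $\kappa=1$ and $\kappa=2$. The sample complexity is thus $\Theta(\log d)$ with it and $\Theta(\sqrt{d/\log d})$ without it. The complexity stays logarithmic exactly when $\kappa\le d^{O(1)}$.
\item Only the lower bound on $\pi/\bar\pi$ in \eqref{eq:promise} helps. The hard chains satisfy $\pi\le(1+o(1))\bar\pi$. Hence the total variation and Hellinger distances, and the divergences $\mathrm{KL}(\pi\|\bar\pi)$ and $\chi^2(\pi\|\bar\pi)$, all tend to $0$. A fixed positive tolerance in any of them cannot replace the separation distance.
\item The theorem concerns given reference chains. It does not say that the general bound of \citet{FW}, which is $\tilde O(d)$ here, fails without \eqref{eq:promise}.
\item As in \citet{FW}, the unknown chain need not be supported on $G$, and the initial state is arbitrary. The second point matters. If $X_0\sim\pi$, then $\pi(X_0)\ge1/(10d)$ with probability at least $9/10$, and Corollary~\ref{cor:log} gives a tester of length $O(\log d)$.
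\end{enumerate}
\end{remark}

\section{PRELIMINARIES}

Asymptotic notation refers to $d\to\infty$ with $q$ and $\eps$ fixed. It is uniform in the graph, the unknown chain and the initial state. We always take $d$ large enough. We write $x\sim y$ for adjacency in $G$.

\paragraph{Symmetrization.}
For $P\in\Mrev$, define the symmetric matrix
\begin{equation}\label{eq:S}
S(x,y)=\Delta^{-1/2}\big(P(x,y)P(y,x)\big)^{1/4}\,1\{x\sim y\}.
\end{equation}
Detailed balance gives $S(x,y)=(\pi(x)/\pi(y))^{1/4}\sqrt{P(x,y)\bar P(x,y)}$. So $S$ is similar to $\sqrt{P\circ\bar P}$, and $\Distance(P,\bar P)=1-\rho(S)$.

\paragraph{Admissible graphs.}
A walk $x_0,\dots,x_n$ in $G$ is a \emph{non-backtracking path} if $x_{i+1}\ne x_{i-1}$ for all $i$. Its vertices may repeat. The \emph{non-backtracking walk} moves from a directed edge $(x,y)$ to a uniformly chosen directed edge $(y,z)$ with $z\neq x$. Let $p_n$ be the fraction of non-backtracking paths with $n$ edges that satisfy $x_0=x_n$. Set
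\[
T=\lceil7\log_qd\rceil,\qquad R=\lfloor\tfrac14\log_qd\rfloor,\qquad L=\lfloor R/4\rfloor .
\]

\begin{definition}\label{def:adm}
The graph $G$ is \emph{admissible} if it has the following two properties.
\begin{enumerate}
\item[(A1)] From any directed edge, the non-backtracking walk is at any given directed edge after $T$ steps with probability between $(1-1/d)/(\Delta d)$ and $(1+1/d)/(\Delta d)$.
\item[(A2)] $p_n\le d^{-3/5}$ for $1\le n\le T$.
\end{enumerate}
\end{definition}

By the Markov property, (A1) also holds after any larger number of steps. In particular, $p_n\le2/d$ for $n>T$. The next lemma is proved in Appendix~\ref{app:adm}. After it, $G$ is always admissible.

\begin{lemma}\label{lem:adm}
As $d\to\infty$ with $\Delta d$ even, a uniformly random simple $\Delta$-regular graph on $[d]$ is admissible with probability $1-o(1)$.
\end{lemma}

\paragraph{The covering tree.}
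Let $\TT$ be the infinite $\Delta$-regular tree with root $o$, and let $B_n$ be the ball of radius $n$ around $o$. Then $|B_n|\le3q^n$. A \emph{covering map} $\varphi\colon\TT\to G$ sends the neighbours of each $u$ bijectively to the neighbours of $\varphi(u)$. Every walk in $G$ from $\varphi(u)$ has a unique lift starting at $u$. Non-backtracking paths lift to geodesics.

A \emph{random covering map} is obtained by choosing $\varphi(o)$ uniformly and then choosing these bijections uniformly, working outward from $o$. Its restriction to a finite subtree is uniform among the locally injective homomorphisms, because all of these have equally many extensions to a ball containing the subtree. Hence
\begin{equation}\label{eq:collide}
\PP\big(\varphi(u)=\varphi(v)\big)=p_{\dist(u,v)},\qquad u\ne v .
\end{equation}
Call $x\in[d]$ \emph{tree-like} if the covering maps with $\varphi(o)=x$ are injective on $B_R$. By \eqref{eq:collide}, the fraction of vertices that are not tree-like is at most $|B_R|^2d^{-3/5}\le9d^{-1/10}$.

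\paragraph{The walk directed by a ray.}
Let $\gamma=(\gamma_0=o,\gamma_1,\dots)$ be an infinite geodesic in $\TT$. The \emph{depth} $k(u)$ of a vertex $u$ is its distance from $\gamma$. Its \emph{foot} is the index of the nearest vertex of $\gamma$. At most $q^k$ vertices have a given foot and depth $k$.

The \emph{parent} of $\gamma_i$ is $\gamma_{i+1}$. The parent of a vertex outside $\gamma$ is its neighbour of smaller depth. The other $q$ neighbours of a vertex are its \emph{children}. Let $K_\gamma$ be the chain on $\TT$, started at $o$, that moves to the parent with probability $q/\Delta$ and to each child with probability $1/(q\Delta)$. The following facts are classical. Appendix~\ref{app:ray} contains a short proof.

\begin{lemma}\label{lem:ray}
(a) If $\gamma$ is a uniformly random ray, the law of a $K_\gamma$-trajectory, averaged over $\gamma$, is that of the simple random walk on $\TT$.
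(b) The chain $K_\gamma$ ever visits a given vertex $u$ with probability at most $q^{-2k(u)}$.
\end{lemma}

\section{CONSTRUCTION OF THE HARD CHAINS}

By Lemma~\ref{lem:ray}(a), one trajectory on $\TT$ cannot reveal whether the walk chose its direction as it went or was steered along a secret ray. The steered walk stays near that ray. We will keep only a finite tube around the ray and place it inside $G$. Such a chain is far from $\bar P$ for the following reason.

\begin{lemma}\label{lem:far}
Let $F$ be a subgraph of $G$ that is a tree, and let $P\in\Mrev$. Suppose that $P(x,y)P(y,x)=\Delta^{-2}$ on the edges of $F$ and that $P$ vanishes on the other edges of $G$. Then $\Distance(P,\bar P)\ge\eps_q$.
\end{lemma}

\begin{proof}
By \eqref{eq:S}, $\Delta S$ is the adjacency matrix $A$ of $F$, padded with zeros. Fix a leaf $z$ of $F$ and put $f(x)=q^{-\dist_F(x,z)/2}$. Each vertex has at most one neighbour closer to $z$ and at most $q$ neighbours farther from it. Hence $Af\le2\sqrt q\,f$, and so $\rho(A)\le2\sqrt q$.
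\end{proof}

To \emph{complete a chain over} a set $O\subseteq[d]$ means to put $P(x,y)=1/(2d)$ for all distinct non-adjacent $x,y\in O$, to set all unspecified off-diagonal entries to $0$, and to place the remaining mass of each row on the diagonal. The new off-diagonal entries add at most $1/2$ to a row. If $|O|>2\Delta+2$, any two states of $O$ have a common non-neighbour in $O$, so all states of $O$ communicate.

\subsection{Equal stationary distributions}

\begin{proposition}\label{prop:ball}
There are a symmetric $P_0\in\Mrev$ with $\Distance(P_0,\bar P)\ge\eps_q$ and a state $x_0$ such that the first $R$ steps from $x_0$ have the same law under $P_0$ and under $\bar P$.
\end{proposition}

\begin{proof}
Let $x_0=\varphi(o)$ be tree-like. Give probability $1/\Delta$ to both directions of the image of each edge of $B_R$, and complete over $[d]\setminus\varphi(B_{R-1})$. The resulting chain is symmetric and irreducible. Its rows indexed by $\varphi(B_{R-1})$ are those of $\bar P$. Lemma~\ref{lem:far} gives the distance.
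\end{proof}

\subsection{A tube around a secret ray}

\begin{proposition}\label{prop:tube}
There is $c_0=c_0(q)>0$ such that for every integer $10\le\ell\le c_0\sqrt{d/\log d}$ there is a random pair $(P,x_0)$ with the following properties.
\begin{enumerate}[(a)]
\item Every realization satisfies $P\in\Mrev$, $\Distance(P,\bar P)\ge\eps_q$ and
\[
q^{-4\ell}\,\bar\pi\le\pi\le\big(1+O(\ell^2/d)\big)\bar\pi .
\]
\item The law of $\ell$ steps of $P$ from $x_0$, averaged over $(P,x_0)$, is within total variation distance $1/10$ of the law of $\ell$ steps of $\bar P$ from a uniform state.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a ray $\gamma$, draw a random covering map $\varphi$, and let $x_0=\varphi(o)$. Put $r=\lceil\log_q(20\ell)\rceil$, so that $r\le\ell$. The \emph{tube} $U$ consists of $\gamma_\ell$ and all vertices with foot less than $\ell$ and depth at most $r$. Its size is at most $2(\ell+1)q^r=O(\ell^2)$.

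The image of the tube may overlap itself. We resolve each overlap in favour of the vertex closer to the ray. Call $u\in U$ \emph{shadowed} if some $v\in U\setminus\{u\}$ has $k(v)\le k(u)$ and $\varphi(v)=\varphi(u)$. Then $\varphi$ is injective on the unshadowed vertices.

If one of $\gamma_0,\dots,\gamma_\ell$ is shadowed, take $P=P_0$, which satisfies (a). Otherwise let $F$ be the connected component of $o$ among the unshadowed vertices of $U$. For each $u\in F\setminus\{\gamma_\ell\}$, with parent $u'\in F$, put
\[
P(\varphi(u),\varphi(u'))=\frac q\Delta,\qquad P(\varphi(u'),\varphi(u))=\frac1{q\Delta}.
\]
Complete over $O=[d]\setminus\varphi(F\setminus\{\gamma_\ell\})$. The only state of $\varphi(F)$ in $O$ is $\varphi(\gamma_\ell)$, and its off-diagonal mass is at most $1/(q\Delta)+1/2<1$. So $P$ is stochastic and irreducible.

\emph{Proof of (a).} Give weight $q^{-2\dist(u,\gamma_\ell)}$ to $\varphi(u)$ for $u\in F$, and weight $1$ to each state of $O$. These weights satisfy detailed balance. They lie in $[q^{-4\ell},1]$, and their sum lies in $[d-|U|,d]$. This gives reversibility and the bounds on $\pi$. Lemma~\ref{lem:far}, applied to the image of the tree $F$, gives the distance.

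\emph{Proof of (b).} Let $Y$ be a $K_\gamma$-trajectory independent of $\varphi$. Composing $\varphi$ with a uniformly random automorphism of $\TT$ that fixes $o$ does not change its law, and such an automorphism sends $\gamma$ to a uniform ray. By Lemma~\ref{lem:ray}(a), $\varphi(Y)$ is therefore a trajectory of $\bar P$ from a uniform state.

Condition on $\varphi$, and suppose that none of $\gamma_0,\dots,\gamma_\ell$ is shadowed. An $\ell$-step walk from $o$ inside $F$ has the same probability under $K_\gamma$ as its image has under $P$. So the conditional total variation distance is at most the probability that $Y$ leaves $F$ within $\ell$ steps. The walk cannot reach $\gamma_\ell$ before time $\ell$. To leave $F$, it must therefore visit a shadowed vertex, or one of the at most $\ell q^{r+1}$ vertices with foot less than $\ell$ and depth $r+1$. By Lemma~\ref{lem:ray}(b), the conditional distance is at most
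\begin{equation}\label{eq:tv}
\ell q^{-r-1}+\sum_{u\in U\text{ shadowed}}q^{-2k(u)} .
\end{equation}
This bound also holds when some $\gamma_i$ is shadowed, since it then exceeds $1$.

The first term of \eqref{eq:tv} is at most $1/40$. For the second, fix $u\in U$ of depth $k$. At most $2(\ell+1)q^k$ vertices of $U$ have depth at most $k$. At most $2(2T+1)q^k$ of them are within distance $T$ of $u$. By \eqref{eq:collide} and admissibility,
\[
\PP(u\text{ is shadowed})\le q^k\left(\frac{4(\ell+1)}d+\frac{2(2T+1)}{d^{3/5}}\right).
\]
The tube has at most $(\ell+1)q^k$ vertices of depth $k$. Thus all $r+1$ depths contribute the same bound, and the sum in \eqref{eq:tv} has expectation at most
\[
(r+1)(\ell+1)\left(\frac{4(\ell+1)}d+\frac{2(2T+1)}{d^{3/5}}\right)=O\left(\frac{\ell^2\log d}d\right)+o(1).
\]
This is at most $1/20$ if $c_0$ is small. Convexity of total variation gives (b).
\end{proof}

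\section{CONSTRUCTION AND ANALYSIS OF THE TESTERS}

Along a trajectory in the tube, $\pi(X_t)$ grows exponentially. We first show that every far reversible chain must behave in this way to pass a count of backtracks. Such growth forces a nearly impassable edge on every short path between an early and a late part of the trajectory. The second tester checks for these edges.

\subsection{Backtracks and growth of the stationary probability}

Call a time window $[s,t]$ of length $n=t-s$ \emph{typical} if $X_s,\dots,X_{t+1}$ is a walk in $G$ and
\[
\sum_{i=s+1}^{t}1\{X_{i+1}=X_{i-1}\}\le\Big(1+\frac\eps4\Big)\frac n\Delta .
\]

\begin{lemma}\label{lem:climb}
Let $[s,t]$ have length $n\ge1$, and put $\delta_n=e^{-\eps^2n/(8\Delta^2)}$. Under $\bar P$, the window is typical with probability at least $1-\delta_n$. If $P\in\Mrev$ and $\Distance(P,\bar P)\ge\eps$, then
\[
\PP\Big([s,t]\text{ is typical and }\pi(X_t)<e^{\eps n/2}\pi(X_s)\Big)\le\delta_n+\sqrt d\,e^{-3\eps n/8}.
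\]
\end{lemma}

\begin{proof}
Under $\bar P$ the count is binomial with parameters $n$ and $1/\Delta$, so Hoeffding's inequality gives the first claim.

For the second, condition on $X_s=x_0$. Given the trajectory up to time $i$, the $i$th indicator has mean $P(X_i,X_{i-1})$. By the Azuma--Hoeffding inequality, outside an event of probability $\delta_n$, a typical window satisfies $\sum_iP(X_i,X_{i-1})\le(1+\eps/2)n/\Delta$. The AM--GM inequality then gives $\Delta^n\prod_iP(X_i,X_{i-1})\le e^{\eps n/2}$.

For a walk $x_0,\dots,x_n$ in $G$, put $f=\prod_iP(x_{i-1},x_i)$ and $g=\prod_iP(x_i,x_{i-1})$. Detailed balance gives $f=g\,\pi(x_n)/\pi(x_0)$. Together with \eqref{eq:S}, this yields
\[
f=(\Delta^ng)^{1/2}\left(\frac{\pi(x_n)}{\pi(x_0)}\right)^{3/4}\prod_{i=1}^nS(x_{i-1},x_i).
\]
So the walks with $\Delta^ng\le e^{\eps n/2}$ and $\pi(x_n)<e^{\eps n/2}\pi(x_0)$ have total probability at most $e^{5\eps n/8}\sum_yS^n(x_0,y)$. Since $S$ is symmetric, the last sum is at most $\sqrt d\,\rho(S)^n\le\sqrt d\,e^{-\eps n}$.
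\end{proof}

\begin{corollary}\label{cor:log}
For $\kappa<\infty$ there is $n=O(\log(\kappa d))$ such that the tester that accepts exactly when $[0,n]$ is typical has the following guarantees. It accepts $\bar P$ with probability at least $9/10$. It rejects with probability at least $9/10$ if $P\in\Mrev$, $\Distance(P,\bar P)\ge\eps$ and the initial state satisfies $\pi(X_0)\ge1/(\kappa d)$.
\end{corollary}

\begin{proof}
We have $\pi(X_n)\le\kappa d\,\pi(X_0)$. Choose $n$ with $e^{\eps n/2}>\kappa d$ and $\delta_n+\sqrt d\,e^{-3\eps n/8}\le1/10$, and apply Lemma~\ref{lem:climb}.
\end{proof}

\subsection{Links between early and late parts of a path}

Let $\Lambda=\Lambda(q)$ be a large constant, to be fixed in Proposition~\ref{prop:tester}. Put
\[
\theta=\frac{(q-1)^2}{q(q+1)},\qquad M=\left\lceil\sqrt{\frac{\Lambda d}{\theta L^3}}\,\right\rceil,\qquad \ell=4M(T+L+1).
\]
Then $\ell=\Theta(\sqrt{d/\log d})$. Cut a non-backtracking path with $\ell$ edges into $4M$ equal stretches. The last $L+1$ edges of each stretch form a \emph{block}, which has $L$ interior positions. The first $M$ blocks are \emph{early} and the last $M$ are \emph{late}. Positions in early and late blocks differ by at least $\ell/2$.

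\begin{definition}
Let $1\le k\le L$. A \emph{link of depth $k$} between two blocks consists of an interior position in each block and a non-backtracking path with $2k$ edges joining the vertices at these positions. At each end, the edge of the link must differ from the two edges of the block at that position. The \emph{weight} of the link is $q^{-2k}$.

A link is \emph{usable} if it joins an early block whose first vertex is tree-like to a late block. The path is \emph{well linked} if no two usable links share a block and their total weight is at least $\Lambda/2$.
\end{definition}

\begin{lemma}\label{lem:links}
From any initial vertex, a uniformly random non-backtracking path with $\ell$ edges is well linked with probability at least $1-4/\Lambda-o(1)$.
\end{lemma}

The proof is a second moment calculation, given in Appendix~\ref{app:links}. As in the lower bound, each of the $\Theta(\log d)$ depths contributes equally. This is the source of the factor $\sqrt{\log d}$.

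\subsection{Testing for impassable edges}

Let $\gamma_0=o,\dots,\gamma_\ell$ be a geodesic in $\TT$ and let $0<i<\ell$. An \emph{arm of depth $k$ at $\gamma_i$} is a geodesic $z_0=\gamma_i,z_1,\dots,z_k$ with $z_1\ne\gamma_{i\pm1}$. Put $z_{-1}=\gamma_{i+1}$.

Consider a walk from $o$ that reaches $\gamma_\ell$. For $1\le j\le k$, call a step from $z_{j-1}$ \emph{down} if it goes to $z_j$ and \emph{up} if it goes to $z_{j-2}$. Let $N_{j,s}$ be the number of down steps from $z_{j-1}$ between its $(s-1)$th and $s$th up steps, counting from time $0$ when $s=1$. Define
\begin{equation}\label{eq:gen}
D_1=1,\qquad D_{j+1}=\sum_{s=1}^{D_j}N_{j,s}.
\end{equation}
By its first arrival at $\gamma_{i+1}$, the walk has crossed each edge of the arm equally often in both directions. By induction on $j$, it has then made exactly $D_j$ up steps from $z_{j-1}$. So the \emph{record} of the arm, $(N_{j,s}:j\le k,\ s\le D_j)$, is known by that time. When there are several arms we add an index $a$.

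\begin{lemma}\label{lem:records}
Suppose that the walk is a nearest-neighbour Markov chain on $\TT$, with kernel $K$, that reaches $\gamma_\ell$ almost surely. Fix arms at distinct vertices of the geodesic. Their records have the law obtained through \eqref{eq:gen} from independent variables $N_{a,j,s}$ with
\begin{equation}\label{eq:geom}
\PP(N_{a,j,s}\ge n)=b_{a,j}^{\,n}\quad(n\ge1),\qquad b_{a,j}\in[0,1).
\end{equation}
If the vertex $z_{j-1}$ of arm $a$ can be visited before $\gamma_\ell$, then
\[
b_{a,j}=\frac{K(z_{j-1},z_j)}{K(z_{j-1},z_j)+K(z_{j-1},z_{j-2})}.
\]
Otherwise we take $b_{a,j}=0$.
\end{lemma}

\begin{proof}
Generate the chain by attaching to each vertex $u$ an independent iid list with law $K(u,\cdot)$, and reading one entry at each visit. If $z_{j-1}$ can be visited before $\gamma_\ell$, then $K(z_{j-1},z_{j-2})>0$, because every route from $z_{j-1}$ to $\gamma_\ell$ uses this step. Delete from its list all entries other than $z_j$ and $z_{j-2}$. The numbers of entries $z_j$ between successive entries $z_{j-2}$ are iid with law \eqref{eq:geom}. Different pairs $(a,j)$ use different lists. If $z_{j-1}$ cannot be visited before $\gamma_\ell$, then $D_{a,j}=0$ almost surely and $b_{a,j}$ plays no role.
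\end{proof}

For $K=K_\gamma$, all the parameters equal $\bar b=1/(q^2+1)$. Call an arm $a$ \emph{dead} if $b_{a,j}=0$ for some $j\le k_a$. Counting visits to the tips of the arms would not expose dead arms, since the chain could compensate on the other arms. We use instead
\[
\psi(N)=1\{N\ge2\}-2\bar b\,1\{N\ge1\}+\bar b^2 ,
\]
whose mean under \eqref{eq:geom} is $(b_{a,j}-\bar b)^2\ge0$. With $\omega_{a,j}=q^{-3(k_a-j)/2}$, put
\[
W=\sum_aq^{-2k_a},\qquad V=\sum_a\sum_{j=1}^{k_a}\omega_{a,j}^2D_{a,j},\qquad Z=\sum_a\sum_{j=1}^{k_a}\omega_{a,j}\sum_{s=1}^{D_{a,j}}\psi(N_{a,j,s}).
\]
The \emph{arm test} accepts if $V\le W^{5/4}$ and $Z\le W^{3/4}$. Its guarantee is proved in Appendix~\ref{app:arms}.

\begin{lemma}\label{lem:arms}
There is $C_1=C_1(q)$ such that the following hold for records generated through \eqref{eq:gen} from independent variables with laws \eqref{eq:geom}.
\begin{enumerate}[(a)]
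\item If all $b_{a,j}$ equal $\bar b$, the arm test rejects with probability at most $C_1W^{-1/4}$.
\item If $\sum_{a\text{ dead}}q^{-2k_a}\ge W/2$, it accepts with probability at most $C_1W^{-1/4}$.
\end{enumerate}
\end{lemma}

\subsection{A tester without the closeness assumption}

Let $m=8\ell$, and fix a covering map with $\varphi(o)=X_0$. Given $X_0,\dots,X_{m+1}$, the tester proceeds as follows.
\begin{enumerate}
\item Reject unless every window in $[0,m]$ of length at least $\ell/2$ is typical.
\item Lift the trajectory to a walk $Y$ from $o$. Let $\tau$ be the first time that $Y$ is at distance $2\ell$ from $o$, and reject unless $\tau\le m$. Let $\gamma_0,\dots,\gamma_\ell$ be the first half of the geodesic from $o$ to $Y_\tau$.
\item Reject unless the path $\varphi(\gamma_0),\dots,\varphi(\gamma_\ell)$ is well linked.
\item Cut each usable link at its midpoint. If it joins positions $i$ and $i'$, lift its halves to an arm at $\gamma_i$ and an arm at $\gamma_{i'}$. Return the answer of the arm test on all these arms.
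\end{enumerate}
The arms in Step 4 depend only on $\gamma_0,\dots,\gamma_\ell$. They sit at distinct vertices and satisfy $W\ge\Lambda$. Listing the links takes polynomial time, because $q^{2L}\le d^{1/8}$.

\begin{proposition}\label{prop:tester}
If $\Lambda$ is large enough, this tester accepts $\bar P$, and rejects every $P\in\Mrev$ with $\Distance(P,\bar P)\ge\eps$, with probability at least $9/10$ from every initial state.
\end{proposition}

\begin{proof}
Choose $\Lambda$ with $4/\Lambda+C_1\Lambda^{-1/4}\le1/20$.

Suppose first that $P=\bar P$. Step 1 rejects with probability $o(1)$, by Lemma~\ref{lem:climb} and a union bound. By Lemma~\ref{lem:ray}(a), we may generate $Y$ by drawing a uniform ray $\gamma'$ and running $K_{\gamma'}$. The number of steps to a parent minus the number of steps to a child is a sum of iid signs with mean $(q-1)/(q+1)\ge1/3$. It is at most the distance from $o$. Hence $\tau\le8\ell$ with probability $1-o(1)$.

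If the geodesic to $Y_\tau$ misses $\gamma'_\ell$, then $Y$ has visited a vertex with foot less than $\ell$ and depth $\ell$. By Lemma~\ref{lem:ray}(b), this has probability at most $\ell q^{-\ell}$. Up to an error $o(1)$, we may therefore analyse Steps 3 and 4 with $\gamma'$ in place of $\gamma$. Step 3 then rejects with probability at most $4/\Lambda+o(1)$, by Lemma~\ref{lem:links}. Given $\gamma'$, Step 4 rejects with probability at most $C_1\Lambda^{-1/4}$, by Lemmas~\ref{lem:records} and~\ref{lem:arms}(a).

Now suppose that $P\in\Mrev$ and $\Distance(P,\bar P)\ge\eps$. Put $\zeta=e^{-\eps\ell/(8L)}$. Call a directed edge $(x,y)$ of $G$ \emph{rare} if $P(x,y)\le\zeta$. With probability $1-o(1)$, both of the following hold.
\begin{itemize}
\item None of the first $m$ steps uses a rare edge. Indeed, the failure probability is at most $m\Delta\zeta$.
\item Every typical window $[s,t]\subseteq[0,m]$ of length at least $\ell/2$ has $\pi(X_t)\ge e^{\eps\ell/4}\pi(X_s)$. This follows from Lemma~\ref{lem:climb} and a union bound.
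\end{itemize}

For $v\in\TT$ at distance $2\ell$ from $o$, let $E_v$ be the following event: the trajectory follows non-rare edges of $G$ until its lift first reaches distance $2\ell$, and the lift does so at $v$. These events are disjoint and involve no time limit. If the two statements above hold and the tester reaches Step 4, then $E_v$ occurs for some $v$ whose half-geodesic has a well linked image and satisfies
\begin{equation}\label{eq:steep}
\pi(\varphi(\gamma_{i'}))\ge e^{\eps\ell/4}\,\pi(\varphi(\gamma_i))\qquad\text{whenever } 0\le i,\quad i+\ell/2\le i'\le\ell .
\end{equation}
To see \eqref{eq:steep}, use the window between the first visits to $\gamma_i$ and $\gamma_{i'}$. Both conditions on $v$ are deterministic. It therefore suffices to fix such a $v$ with $\PP(E_v)>0$, and to bound the probability that the arm test accepts given $E_v$.

Given $E_v$, the lift up to time $\tau$ is a time-homogeneous Markov chain. Its kernel is
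\[
K(u,u')=P(\varphi(u),\varphi(u'))\,1\{(\varphi(u),\varphi(u'))\text{ is not rare}\}\,\frac{h(u')}{h(u)}
\]
for adjacent $u,u'$ with $h(u)>0$. Here $h(u)$ is the probability of the same event when the lift starts at $u$. This chain reaches $\gamma_\ell$ almost surely, so Lemma~\ref{lem:records} applies.

A usable link has at most $2L$ edges. By \eqref{eq:steep}, one of them, say $(x,y)$, has $\pi(x)\le\zeta\pi(y)$. Then $P(y,x)=\pi(x)P(x,y)/\pi(y)\le\zeta$, so $(y,x)$ is rare. This edge lifts to an edge $\{z_{j-1},z_j\}$ of one of the two arms of the link, say $a$. If $b_{a,j}$ were positive, the conditioned chain could step from $z_{j-1}$ to $z_j$ before reaching $\gamma_\ell$. It would then have to step back. One of these two steps is rare, which $E_v$ forbids. So $a$ is dead.

The two arms of a link have equal depth, so the dead arms carry at least half of $W$. By Lemma~\ref{lem:arms}(b), the conditional acceptance probability is at most $C_1\Lambda^{-1/4}$. Summing over $v$, the tester accepts with probability at most $1/20+o(1)$.
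\end{proof}

\subsection{Above the threshold}

The number $1-\eps_q$ is the spectral radius of the simple random walk on $\TT$. A chain at distance more than $\eps_q$ from $\bar P$ must therefore differ from it near every state, in a way that round trips along single edges reveal. The details are in Appendix~\ref{app:large}.

\begin{proposition}\label{prop:large}
If $\eps>\eps_q$, there is a tester of length $O(1)$ that accepts $\bar P$, and rejects every chain $P$ with $\Distance(P,\bar P)\ge\eps$, with probability at least $9/10$ from every initial state.
\end{proposition}

\section{PROOF OF THEOREM \ref{thm:main}}

Part (ii) is Proposition~\ref{prop:large}. For the upper bound in (i), use the shorter of the testers in Corollary~\ref{cor:log} and Proposition~\ref{prop:tester}.

For the lower bound, note that a valid tester forces total variation distance at least $1/5$ between any mixture of null trajectories and any mixture of alternative trajectories. If $\kappa\le d$, Proposition~\ref{prop:ball} gives
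\[
m_\star(\eps,\kappa)>R=\Omega(\log(\kappa d)),
\]
with an alternative that has $\pi=\bar\pi$. If $\kappa>d$, apply Proposition~\ref{prop:tube} with
\[
\ell=\left\lfloor\min\left\{\tfrac14\log_q\kappa,\ c_0\sqrt{d/\log d}\right\}\right\rfloor .
\]
Its chains are at distance at least $\eps_q\ge\eps$ from $\bar P$. They satisfy $\bar\pi/\kappa\le\pi\le(1+O(1/\log d))\bar\pi$. Hence $m_\star(\eps,\kappa)>\ell$, also under the additional promise. Since $\log\kappa\ge\frac12\log(\kappa d)$, the theorem follows. \qed

\section{CONCLUSION}

For the random walk on almost every regular graph of fixed degree at least $3$, we have found the order of the sample complexity for every fixed proximity parameter and every bound on the separation distance. For $\eps\le\eps_q$, the assumption of \citet{FW} can be weakened at constant cost to the one-sided condition $\pi\ge d^{-O(1)}\bar\pi$. Removing it altogether has an exponential cost. We have not determined the dependence on $\eps$ and $q$. It would also be interesting to know whether a similar gap occurs for references with many short cycles, such as the hypercube, where our tube construction does not apply.

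\appendix
\section*{Appendix}

\section{PROOF OF LEMMA \ref{lem:adm}}\label{app:adm}

Friedman's theorem \citep{Friedman,Bordenave} states that for each fixed $\eta>0$, with probability $1-o(1)$, the adjacency eigenvalues $\Delta=\lambda_1\ge\dots\ge\lambda_d$ satisfy $|\lambda_i|\le2\sqrt q+\eta$ for all $i\ge2$. We may thus assume that $|\lambda_i|\le q^{2/3}+q^{1/3}<\Delta$ for $i\ge2$. In particular, $G$ is connected.

Let $Q$ be the transition matrix of the non-backtracking walk, which is doubly stochastic. By \citet[Proposition 3.1]{LP}, $qQ$ is unitarily similar to a block diagonal matrix. The blocks are one scalar $q$, some scalars $\pm1$, and one upper triangular $2\times2$ block for each $i\ge2$. The diagonal entries of the $i$th block are the roots of $z^2-\lambda_iz+q$, and its off-diagonal entry has modulus less than $2q$.

These roots have modulus at most $q^{2/3}$. So $Q^T$ differs from the projection on the constants by $O(Tq^{-T/3})=o(d^{-2})$ in operator norm. This gives (A1).

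For (A2), use the configuration model, in which $\Delta d$ half-edges are matched uniformly. The result is simple with probability bounded away from $0$, and it is then a uniform simple $\Delta$-regular graph \citep{Bollobas}. Reveal the matching along a non-backtracking walk from a uniform vertex. If no vertex has yet been repeated, step $i\le T$ leads to a visited vertex with probability at most $\Delta i/(\Delta d-2i)\le2i/d$. Hence $\EE\sum_{n\le T}p_n=O(T^3/d)$, also after conditioning on simplicity. Markov's inequality gives (A2). \qed

\section{PROOF OF LEMMA \ref{lem:ray}}\label{app:ray}

For $u$ with foot $i$ and depth $k$, put $h_\gamma(u)=q^{i-k}$. Passing to the parent multiplies $h_\gamma$ by $q$. So $h_\gamma$ is harmonic for the simple random walk, and $K_\gamma(u,v)=h_\gamma(v)/(\Delta h_\gamma(u))$ for adjacent $u,v$. A given $n$-step walk from $o$ to $u$ thus has probability $\Delta^{-n}h_\gamma(u)$. The average of $h_\gamma$ over $\gamma$ is harmonic, depends only on the distance from $o$, and equals $1$ at $o$. It is therefore identically $1$. This proves (a).

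For (b), the function $g(v)=q^{-\dist(v,u)}$ is superharmonic for the simple random walk. Hence $g(Y_t)/h_\gamma(Y_t)$ is a non-negative supermartingale under $K_\gamma$. It starts at $q^{-i-k}$, and its value at $u$ is $q^{k-i}$. Optional stopping bounds the probability of visiting $u$ by the ratio $q^{-2k}$. \qed

\section{PROOF OF LEMMA \ref{lem:links}}\label{app:links}

By (A1), the joint law of the $4M$ blocks is within total variation distance $4M/d=o(1)$ of that of independent uniform non-backtracking paths with $L+1$ edges. We work with the latter law.

\emph{Expected number of links.} Let $\sigma,\sigma'$ be two blocks, and condition on $\sigma$. There are $L^2$ pairs of interior positions. There are $(q-1)q^{2k-1}$ non-backtracking paths with $2k$ edges that leave $\sigma$ at a given position as required. The block $\sigma'$ is at the endpoint of such a path, at the given position, with probability $1/d$. Its two edges there then avoid the last edge of the path with probability $(q-1)/(q+1)$. So the conditional expected number of links of depth $k$ is
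\begin{equation}\label{eq:count}
\theta L^2q^{2k}/d .
\end{equation}
The same holds if we condition on $\sigma'$ instead. The total weight $H(\sigma,\sigma')$ of the links between the two blocks therefore satisfies
\begin{equation}\label{eq:H}
\EE[H\mid\sigma]=\EE[H\mid\sigma']=\theta L^3/d .
\end{equation}

\emph{Uniqueness.} Suppose that the first vertex of $\sigma$ is tree-like, and lift $\sigma$ starting at $o$. Each link lifts and determines a lift of $\sigma'$. All these lifts lie in $B_{4L}\subseteq B_R$, where the covering map is injective. So the lift of $\sigma'$ does not depend on the link. The lifted link is then the unique shortest path between the two lifted blocks. Hence there is at most one link between $\sigma$ and $\sigma'$.

\emph{Total weight.} The total weight $\Sigma$ of the usable links is a sum of $M^2$ terms, one for each pair of an early and a late block. Each term is at most $1$, by uniqueness, and at most the corresponding $H$. A fraction $1-o(1)$ of the vertices are tree-like, and $M^2\theta L^3/d=\Lambda+o(1)$. So \eqref{eq:H} gives $\EE\Sigma=\Lambda+o(1)$. By \eqref{eq:H} again, the variables $H$ of two distinct pairs are uncorrelated, even when the pairs share a block. Hence $\EE\Sigma^2\le\Lambda+\Lambda^2+o(1)$. Chebyshev's inequality gives $\PP(\Sigma<\Lambda/2)\le4/\Lambda+o(1)$.

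\emph{Shared blocks.} By uniqueness, two usable links that share a block must join it to two different blocks. By \eqref{eq:count} and $q^{2L}\le d^{1/8}$, a given block is linked to an independent one with conditional probability at most $2L^2d^{-7/8}$. So two usable links share a block with probability at most $2M^3(2L^2d^{-7/8})^2$. This is $o(1)$, since $M\le\sqrt d$. \qed

\section{PROOF OF LEMMA \ref{lem:arms}}\label{app:arms}

By enlarging $C_1$, we may assume that $W$ exceeds any given constant depending on $q$. Put
\[
A=\sum_a\sum_{j=1}^{k_a}\omega_{a,j}D_{a,j}(b_{a,j}-\bar b)^2 .
\]
Reveal the entries of the records in lexicographic order of $(a,j,s)$. The index of the next entry is determined by the entries already revealed. So $Z-A$ is the final value of a martingale. Since $|\psi|\le1$, its increment at $(a,j,s)$ has conditional variance at most $\omega_{a,j}^2$.

Stop the martingale just before the sum of these squared weights would exceed $W^{5/4}$. The stopped martingale has second moment at most $W^{5/4}$. Its final value is $Z-A$ whenever $V\le W^{5/4}$. Hence
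\begin{equation}\label{eq:mart}
\PP\big(V\le W^{5/4},\ |Z-A|>W^{3/4}\big)\le W^{-1/4}.
\end{equation}

\emph{Part (a).} Here $A=0$. Each $N_{a,j,s}$ has mean $\bar b/(1-\bar b)=q^{-2}$, so $\EE D_{a,j}=q^{-2(j-1)}$. Thus
\[
\EE V=\sum_aq^{2-2k_a}\sum_{j=1}^{k_a}q^{-(k_a-j)}\le2q^2W .
\]
Markov's inequality and \eqref{eq:mart} bound the rejection probability by $(2q^2+1)W^{-1/4}$.

\emph{Part (b).} Fix a dead arm of depth $k$, and drop the index $a$. Let $\mu_i=b_i/(1-b_i)$ be the mean of $N_{i,s}$. Let $j\le k$ be the first index with
\[
\mu_j<q^{-2}\big(1-\tfrac12q^{-(k-j)/4}\big).
\]
It exists because the arm is dead. Since $\mu_j<q^{-2}\le1/4$,
\begin{equation}\label{eq:gap}
\bar b-b_j=\frac{q^{-2}-\mu_j}{(1+q^{-2})(1+\mu_j)}\ge\tfrac14\,q^{-2-(k-j)/4}.
\end{equation}

The generating function $f_i$ of $N_{i,s}$ satisfies
\[
\frac1{1-f_i(z)}=1+\frac1{\mu_i(1-z)},\qquad i<j .
\]
Also $\PP(D_j=0)=f_1\circ\dots\circ f_{j-1}(0)$. Put $\Pi=\prod_{n\ge0}(1-\frac12q^{-n/4})>0$. Iterating the identity and using the minimality of $j$, we obtain
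\begin{equation}\label{eq:survive}
\frac1{\PP(D_j\ge1)}=\sum_{i=0}^{j-1}\frac1{\mu_1\cdots\mu_i}\le\frac1\Pi\sum_{i=0}^{j-1}q^{2i}\le\frac{q^{2j}}\Pi .
\end{equation}

Let $I_a=\omega_j(b_j-\bar b)^2\,1\{D_j\ge1\}$. This variable lies in $[0,1]$ and is at most the contribution of the arm to $A$. By \eqref{eq:gap} and \eqref{eq:survive},
\[
\EE I_a\ge q^{-3(k-j)/2}\cdot\frac{q^{-4-(k-j)/2}}{16}\cdot\Pi q^{-2j}=\frac{\Pi}{16q^4}\,q^{-2k}.
\]
Let $I$ be the sum of the independent variables $I_a$ over the dead arms. Then $A\ge I$, $\EE I\ge\Pi W/(32q^4)$ and $\operatorname{Var}I\le\EE I$. For large $W$, Chebyshev's inequality gives
\[
\PP(A\le2W^{3/4})\le\PP(I\le\tfrac12\EE I)\le 4/\EE I=O(1/W).
\]
If $A>2W^{3/4}$ and the test accepts, then the event in \eqref{eq:mart} occurs. This proves (b). \qed

\section{PROOF OF PROPOSITION \ref{prop:large}}\label{app:large}

Let $r_{2n}$ be the probability that the simple random walk on $\TT$ is back at $o$ at time $2n$. Then $r_{2n}^{1/(2n)}\to2\sqrt q/\Delta$ \citep{Kesten,Woess}. Since $\eps>\eps_q$, we can fix $n$ and $\eta\in(0,1/2)$, depending only on $q$ and $\eps$, such that
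\[
(1-\eta)^{1/4}\,r_{2n}^{1/(2n)}>1-\eps .
\]
Put
\[
f(x)=\sum_{y\sim x}\big(\Delta^2P(x,y)P(y,x)-1\big)^2,
\]
and call $x$ \emph{bad} if $f(x)>\eta^2$. If $P=\bar P$, then $f$ vanishes.

Let $\Distance(P,\bar P)\ge\eps$, and write $\Gamma=\sqrt{P\circ\bar P}$. We claim that every state $x$ is within distance $n$ in $G$ of a bad state. Suppose not, and take a covering map with $\varphi(o)=x$. A closed walk with $2n$ steps from $o$ crosses each edge equally often in both directions. Its steps thus form $n$ opposite pairs. The image of each pair has $\Gamma$-weight at least $(1-\eta)^{1/2}\Delta^{-2}$. Distinct walks have distinct images, so
\[
\rho(\Gamma)^{2n}\ge\Gamma^{2n}(x,x)\ge(1-\eta)^{n/2}r_{2n}>(1-\eps)^{2n}.
\]
This is a contradiction, and the claim follows.

If $x$ is not bad, then $P(x,y)\ge1/(2\Delta^2)$ for all $y\sim x$. From any state, the chain therefore follows a shortest path to the nearest bad state with probability at least $(2\Delta^2)^{-n}$.

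Define the bounded statistic
\[
\chi_t=\Delta+1\{X_{t+1}\sim X_t,\ X_{t+2}=X_t\}\Big(\Delta^4\,1\{X_{t+3}=X_{t+1},\ X_{t+4}=X_t\}-2\Delta^2\Big).
\]
Expanding the square in $f$ gives $\EE[\chi_t\mid X_0,\dots,X_t]=f(X_t)$. Cut the trajectory into $J$ stretches of $n+4$ steps, and sum $\chi_t$ over the first $n+1$ times of each stretch. Each sum is bounded by a constant and is determined by its stretch. Given the past, its mean is $0$ if $P=\bar P$. Its mean is at least $\delta=\eta^2(2\Delta^2)^{-n}$ if $\Distance(P,\bar P)\ge\eps$.

Accept when the average of the $J$ sums is at most $\delta/2$. By the Azuma--Hoeffding inequality, both error probabilities are at most $1/10$ for some $J$ depending only on $q$ and $\eps$. \qed

\end{document}
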